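# Characterizing the Representer Theorem with One Quadratic Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Cheng, Schuurmans and Szepesvári showed that a regularizer yields a representer theorem for interpolation exactly when a strictly longer vector is never penalized less. Their proof of necessity has two geometric stages, one along rays and one around the origin. We replace both by a single factorization: every complex number of modulus greater than one is a power of $(1+is)(1+it)$ for some real $s,t$. The proof is self-contained, assumes no regularity, and gives the strict version of the theorem at the same time.

## 1. Introduction

Kernel methods fit data by optimizing over a reproducing kernel Hilbert space $\mathcal H$ with kernel $\kappa$. Given a loss $L:\mathbb R^n\to\mathbb R$, a weight $\lambda>0$ and a regularizer $\Omega:\mathcal H\to\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, one solves

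$$\min_{f\in\mathcal H}\ L\big(f(x_1),\dots,f(x_n)\big)+\lambda\,\Omega(f).\tag{1}$$

The following result reduces (1) to a problem in $n$ unknowns. It goes back to Kimeldorf & Wahba (1971) and was generalized by Schölkopf et al. (2001).

**Theorem 1 (Representer theorem)** *Let $\Omega$ be a nondecreasing function of the norm. If (1) has a minimizer, then it has one in the span of $\kappa(\cdot,x_1),\dots,\kappa(\cdot,x_n)$.*

Converses were proved by Argyriou et al. (2009) for differentiable $\Omega$ and by Dinuzzo & Schölkopf (2012) for lower semicontinuous $\Omega$. Yu et al. (2013) removed all regularity assumptions. They showed that, for interpolation, the exact condition is that $\|g\|>\|f\|$ imply $\Omega(g)\ge\Omega(f)$.

This note gives a simpler proof of their theorem. In the complex plane, moving a nonzero point perpendicularly to itself means multiplying it by some $1+it$. The geometric part of the problem thus becomes a question about products, which a quadratic equation answers.

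Section 2 fixes the definitions and describes the existing proofs. Section 3 gives the new proof and compares it with them, and Section 4 concludes. No result from the cited papers is assumed.

## 2. Previous Work

From now on $\mathcal H$ is any real inner product space, complete or not. For $f_1,\dots,f_n\in\mathcal H$ and $y_1,\dots,y_n\in\mathbb R$, the interpolation problem is

$$\min_{h\in\mathcal H}\ \Omega(h)\quad\text{s.t.}\quad\langle h,f_j\rangle=y_j,\quad j=1,\dots,n.\tag{2}$$

The next definition and proposition come from Argyriou et al. (2009).

**Definition 1** *A function $\Omega:\mathcal H\to\bar{\mathbb R}$ is admissible if every feasible instance of (2) has a minimizer in $\operatorname{span}\{f_1,\dots,f_n\}$. It is strictly admissible if, in addition, no minimizer lies outside this span.*

Yu et al. word the existence of minimizers differently; see Remark 1. We call the passage from $f$ to $f+p$, where $p\perp f$ and $p\neq0$, an *orthogonal step*.

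**Proposition 1** *An admissible $\Omega$ does not decrease under an orthogonal step. A strictly admissible $\Omega$ strictly increases.*

*Proof:* Both $f$ and $f+p$ satisfy the single constraint $\langle h,f\rangle=\|f\|^2$, and $f$ is the only vector in $\operatorname{span}\{f\}$ that does. So $f$ is a minimizer under this constraint, and in the strict case it is the only one. ∎

The difficulty is to compare $f$ with an arbitrary longer vector $g$. Dinuzzo & Schölkopf (2012, Theorem 1) do so in two stages:

1. They prove that $\Omega$ is nondecreasing along each ray from the origin.
2. For nonparallel $f,g$ at angle $\theta$, they build a spiral of $m$ orthogonal steps from $f$ to the ray through $g$. They compute the norms of its vertices and use $(1+\tan^2(\theta/m))^m\to1$ to make it stop short of $g$. The first stage covers the remaining distance.

Yu et al. (2013) recast the first stage geometrically and observe that neither stage needs semicontinuity. Schlegel (2018a;b) uses the same two stages in Banach spaces. The shortest earlier proof we know is the argument of Dinuzzo & Schölkopf with its use of semicontinuity removed.

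The monotonicity property in Proposition 1 is older than this literature. Gudder & Strawther (1975) characterized the real-valued functions that have it, in general normed spaces with James orthogonality. We have not examined their proof, and the comparison below does not cover it.

## 3. Complete Characterization

If $\dim\mathcal H=1$, admissibility says only that $0$ minimizes $\Omega$. Like Yu et al., we exclude this case.

**Theorem 2 (Yu et al., 2013)** *Let $\mathcal H$ be a real inner product space with $\dim\mathcal H\ge2$, and let $\Omega:\mathcal H\to\bar{\mathbb R}$ be arbitrary. Then $\Omega$ is admissible if and only if*

$$\Omega(g)\ge\Omega(f)\quad\text{whenever}\quad\|g\|>\|f\|,\tag{3}$$

*and strictly admissible if and only if*

$$\Omega(g)>\Omega(f)\quad\text{whenever}\quad\|g\|>\|f\|.\tag{4}$$

*Proof:* $\Leftarrow$: Project a feasible point of (2) orthogonally onto the finite-dimensional space $V=\operatorname{span}\{f_1,\dots,f_n\}$. The result $f$ is feasible. Any other feasible $g$ has $g-f\perp V$, so $\|g\|>\|f\|$. Hence $f$ is a minimizer under (3), and the only minimizer under (4).

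$\Rightarrow$: Let $\|g\|>\|f\|$. By Proposition 1, both (3) and (4) follow if we can go from $f$ to $g$ in finitely many orthogonal steps. If $f=0$, one step suffices.

Otherwise, use an orthonormal basis to identify a two-dimensional subspace containing $f$ and $g$ with $\mathbb C$. Since $|g/f|>1$, we can write $g/f=e^\zeta$ with $\operatorname{Re}\zeta>0$. As $m(e^{\zeta/m}-1)\to\zeta$, there is a positive integer $m$ such that

$$e^{\zeta/m}=1+a+ib,\qquad a>0,\quad b\in\mathbb R.$$

Because $a>0$, the roots $s,t$ of $X^2-bX-a$ are real and nonzero. They satisfy $s+t=b$ and $st=-a$, so $(1+is)(1+it)=1+a+ib$. Therefore

$$g=(1+is)^m(1+it)^m f.\tag{5}$$

Since $ih\perp h$ for every $h\in\mathbb C$, each of these $2m$ multiplications is an orthogonal step. ∎

The earlier spiral repeats one kind of step. Its one real parameter is spent on matching the direction of $g$, so a second argument has to match the length. In (5), the two parameters $s,t$ match both at once. This removes most of the earlier proof.

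| | Dinuzzo & Schölkopf; Yu et al. | The proof above |
|---|---|---|
| Monotonicity along rays | proved separately | not used |
| Chain of steps | built recursively, tracking angles and norms | the product (5) |
| End of the chain | short of $g$, then corrected | exactly $g$ |
| Limit needed | $(1+\tan^2(\theta/m))^m\to1$ | $\exp'(0)=1$ |
| Parallel nonzero $f,g$ | excluded from the spiral | no special treatment |

The idea of chaining many small orthogonal steps is taken from Dinuzzo & Schölkopf. A bound on the half-space beyond a tangent appears in Schlegel (2018a), where it is derived from monotonicity along rays. Our quadratic is the algebraic form of Thales' theorem, familiar from the Carlyle circle: $1+is$ and $1+it$ are the points where the circle with diameter $[0,\,1+a+ib]$ meets the line $\operatorname{Re}z=1$. Our contribution is to apply it to an $m$th root of $g/f$, which makes the two stages unnecessary.

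**Example 1** *Let $g=-64f$ with $f\ne0$. Since $-64=(2+2i)^4$, we may take $m=4$, $a=1$, $b=2$, and so $s,t=1\pm\sqrt2$. Eight orthogonal steps lead from $f$ exactly to $g$.*

**Remark 1** Yu et al. regard the requirement in Definition 1 as vacuously met when (2) has no minimizer. This must be read as referring to infeasible instances, as it is in their own proof of Proposition 1, which takes a minimizer to exist.

If feasible instances were also exempted, the theorem would be false. For $\Omega(f)=-\|f\|$, problem (2) has a minimizer only when its feasible set is a single point, and that point lies in $V$. Yet (3) fails.

Our proof also gives everything that is true under that literal reading. The direction $\Leftarrow$ is unchanged. The direction $\Rightarrow$ holds as soon as the one-constraint problems in Proposition 1 attain their minima, a condition that (3) itself implies.

**Remark 2** The chain of steps is not an artifact of the proof, because Theorem 2 implies that it exists. Let $R$ consist of $f$ and all vectors reachable from $f$ by orthogonal steps. The function equal to $1$ on $R$ and $0$ elsewhere never decreases under an orthogonal step, so it is admissible by the projection argument above. By (3), $R$ contains every vector longer than $f$.

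Nor can the number of steps be bounded in advance. Suppose $N$ steps lead from $1$ to $-r$ in $\mathcal H=\mathbb C$, where $r>1$, and turn through angles $\theta_k\in(-\pi/2,\pi/2)$ about the origin. Then $\sum_k|\theta_k|\ge\pi$, so

$$\log r=-\sum_{k=1}^N\log\cos\theta_k\ \ge\ \frac12\sum_{k=1}^N\theta_k^2\ \ge\ \frac{\pi^2}{2N}.$$

Thus $N\to\infty$ as $r\downarrow1$, and no fixed $m$ works in (5) for all $f,g$.

## 4. Conclusion

The characterization of admissible and strictly admissible regularizers follows from the factorization (5), whose proof needs only the derivative of the exponential and the roots of a quadratic. The argument covers every real inner product space of dimension at least two and every regularizer with values in $\bar{\mathbb R}$. It relies on planes being Euclidean, so it does not replace the geometric proofs of the Banach space generalizations.

## References

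Argyriou, A., Micchelli, C. A., and Pontil, M. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

Dinuzzo, F. and Schölkopf, B. The representer theorem for Hilbert spaces: a necessary and sufficient condition. In *Advances in Neural Information Processing Systems 25*, 2012. arXiv:1205.1928.

Gudder, S. and Strawther, D. Orthogonally additive and orthogonally increasing functions on vector spaces. *Pacific Journal of Mathematics*, 58(2), 1975.

Kimeldorf, G. and Wahba, G. Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications*, 33:82–95, 1971.

Schlegel, K. When is there a representer theorem? Nondifferentiable regularisers and Banach spaces. arXiv:1804.09605, 2018a.

Schlegel, K. When is there a representer theorem? Reflexive Banach spaces. arXiv:1809.10284, 2018b.

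Schölkopf, B., Herbrich, R., and Smola, A. J. A generalized representer theorem. In *Conference on Computational Learning Theory*, 2001.

Yu, Y.-L., Cheng, H., Schuurmans, D., and Szepesvári, C. Characterizing the representer theorem. In *Proceedings of the 30th International Conference on Machine Learning*, JMLR W&CP 28, 2013.
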